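\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Decentralized Nonsmooth Optimization Beyond the Square-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider $p$-norm regression over the simplex with an entropy regularizer, where the data are split by rows over a network. Known decentralized methods take $O(\eps^{-1/2})$ iterations. We give a deterministic method that takes $O(\eps^{-1/3})$ iterations for $p\le 2$ and $O(\eps^{-p/(4p-2)})$ for $p\ge2$, which is $O(\eps^{-1/4})$ for $p=\infty$. The message size does not depend on the number of samples. A lower bound on matrix--vector products shows that each exponent is optimal, even for randomized methods.
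\end{abstract}

\section{Introduction}

This paper is about fitting a linear model with a nonsmooth loss over a network. Each of $m$ nodes stores $n$ rows of a matrix $A$ and the corresponding entries of a vector $b$. By exchanging messages along the edges, the nodes have to solve
\begin{align}\label{eq:problem}
\min_{x\in\Delta_d}~ f(x)=\frac1m\norm{Ax-b}_p+\theta\ip{x,\log x}.
\end{align}

For general Lipschitz convex objectives, $\Omega(1/\eps)$ communication rounds are needed in the black-box model \cite{scaman}. Chezhegov, Rogozin and Gasnikov \cite{source}, motivated by traffic matrices, optimal transport and distributed learning, applied accelerated methods to the dual of \eqref{eq:problem}. Their main theorem gives dual accuracy $\eps$ after
\begin{align}\label{eq:old}
O\left(\left(\frac{\theta m\,(\sigma_{\max}^2(\mathcal A)+\sigma_{\max}^2(W))\,\norm{\log x^*+\one}_2^2}{\min\{\sigma_{\min}^+(\mathcal A),\lambda_{\min}^+(W)\}^2\,\eps}\right)^{1/2}\right)
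\end{align}
iterations. Here $W$ is the gossip matrix, $x^*$ is the solution, and $\sigma_{\max}(\mathcal A)$, $\sigma^+_{\min}(\mathcal A)$ are the extreme nonzero singular values of the local matrices. The communication bounds for nonsmooth strongly convex problems in \cite{llz} and in the recent works \cite{mixed,cross} also have exponent $1/2$.

\noindent\textbf{Mismatched geometry}. On a single machine, classical acceleration has recently been surpassed. A Euclidean-smooth function can be minimized over an $\ell_1$-ball at rate $\widetilde O(T^{-3})$; see \cite{ouyang} for quadratics and \cite{loginov,nondual} in general. For saddle-point problems on $\ell_1$-balls, \cite{loginov} obtains $\widetilde O(T^{-2})$. These are the closest results to ours. With smoothing and restarts they point, up to logarithms, to exponent $1/3$ for \eqref{eq:problem}, and to $1/4$ for $p=\infty$ on one machine. However, the saddle-point method localizes the primal and dual variables jointly in dimension $d+mn$, so the nodes would have to transmit their whole residual vectors.

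\noindent\textbf{Matrix games}. Karmarkar, O'Carroll and Sidford \cite{kos} solve games with bounded entries or rows in $\widetilde O(\eps^{-2/3})$ matrix--vector products by learning a part of the matrix during the run. Wu and Fang \cite{wufang} show that randomization does not improve this exponent.

\noindent\textbf{Our contribution}. Let $\sigma\ge\sigma_{\max}(A)/m$ and put
\begin{align}\label{eq:kappa}
\bar p=\max\{p,2\},\quad a=(mn)^{1/p-1/\bar p},\quad \kappa=\frac{a^2\sigma^2}{\theta\eps},\quad \gamma=\frac1{4-2/\bar p}\in\Big[\frac14,\frac13\Big].
\end{align}
For every $p\in[1,\infty]$ we reach duality gap $\eps$ with $O(1+\kappa^\gamma)$ products per node and $O(D(1+\kappa^\gamma))$ rounds, where $D$ is the diameter of the network (Theorem~\ref{th:upper}). Messages contain $O(d)$ numbers. The bound has no logarithmic factors and does not involve $d$, $x^*$ or the smallest singular values. The number of products is optimal up to an absolute constant for $p\ge2$, and up to a factor $O(m^{1/3})$ for $p<2$ (Theorem~\ref{th:lower}).

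The division into accepted and rejected steps at a fixed level follows \cite{lan,loginov}. Centroids of enlarged localization sets were used in \cite{gollapudi}, and our dual update is optimistic in the sense of \cite{rs}. The main new ingredient is a rule that sends a few rows of $A$ to one node and keeps all other dual coordinates local. It is this rule that takes the exponent below $1/3$ with short messages.

\subsection{Notation}

We write $\Delta_d$ for the unit simplex, $\one$ for the all-ones vector, $h(x)=\ip{x,\log x}$, and $\KL(x\|y)=\ip{x,\log x-\log y}$. Let $1/p+1/q=1$ and $\cB=\{s\in\R^{mn}:\norm s_q\le1\}$. A vector $u\in\cB$ is \emph{norming} for $y$ if $\ip{u,y}=\norm y_p$. Distances are Euclidean. For $y\in\R^{mn}$ we have $\norm y_p\le a\norm y_{\bar p}\le a\norm y_2$.

\section{Problem and assumptions}

Node $i$ holds the block $A_i\in\R^{n\times d}$ of $A$ and the block $b_i$ of $b$. With $r(x)=(Ax-b)/m$ we have $f(x)=\norm{r(x)}_p+\theta h(x)$, where $\theta>0$. Let $f^*$ be the optimal value.

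The network is a fixed connected undirected graph. In one \emph{round}, a node may send $O(d)$ real numbers to each neighbor. A \emph{product} at node $i$ is a multiplication of a vector by $A_i$ or $A_i^\top$. The nodes know $m,n,p,\theta$ and $\sigma>0$. One may always take $\sigma=\sigma_{\max}(\mathcal A)/\sqrt m$.

Instead of multiplying by $W$, we fix a root and a breadth-first spanning tree. A \emph{pass} broadcasts $O(d)$ numbers from the root, or collects their sum or minimum there. It takes at most $D$ rounds. To compare with gossip bounds, note that $D=O(\sqrt\chi\log m)$, where $\chi=\lambda_{\max}(W)/\lambda_{\min}^+(W)$. Indeed, a scaled Chebyshev polynomial of this degree equals $1$ at zero and is smaller than $1/m$ in absolute value on the rest of the spectrum. Its value at $W$ therefore has no zero entry.

We count only rounds and products. The root computes centroids and solves convex programs on the data it has received. This is much heavier than a gradient step, and we make no claim about running time.

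\section{Dual problem}

\subsection{Conjugate functions}

Let $\psi(v)=|v|^q/q$ for $q<\infty$. For $q=\infty$, let $\psi$ be $0$ on $[-1,1]$ and $+\infty$ elsewhere. For $v\in\R^{mn}$ put $c(v)=1/q-\sum_j\psi(v_j)$. Then $\norm y_p=\inf_{t>0}\sup_v\{\ip{v,y}+tc(v)\}$, and for fixed $t$ the supremum separates over the rows. We only need two properties, the second of which is Bernoulli's inequality:
\begin{align}\label{eq:c}
c(v)\ge0\ \text{ for } v\in\cB,\qquad \norm v_q+c(v)\le1\ \text{ for all } v.
\end{align}

Given $\eta>0$, define for scalars $Y$ and $\Lambda>0$
\[
\omega(Y,\Lambda)=\max_{v\in\R}\Big\{vY-\Lambda\psi(v)-\frac{v^2}{2\eta}\Big\}.
\]
The maximizer is $S(Y,\Lambda)=\mathrm{prox}_{\eta\Lambda\psi}(\eta Y)$. It is jointly continuous, $\eta$-Lipschitz in $Y$, and equal to $\partial_Y\omega$. For $s=S(Y,\Lambda)$ and all $v,\xi\in\R$,
\begin{align}
vY-\Lambda\psi(v)-\frac{v^2}{2\eta}&\le\omega(Y,\Lambda)-\frac{(v-s)^2}{2\eta},\label{eq:strong}\\
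\omega(Y+\xi,\Lambda)&\le\omega(Y,\Lambda)+s\xi+\frac{\eta\xi^2}2,\label{eq:smooth}\\
\omega(Y,\Lambda)&=\sup_v\{v(Y-s/\eta)-\Lambda\psi(v)\}+\frac{s^2}{2\eta}.\label{eq:tangent}
\end{align}
These follow, respectively, from strong concavity, from the Lipschitz property of $S$, and from the optimality condition $Y-s/\eta\in\Lambda\,\partial\psi(s)$.

\subsection{Dual problem formulation}

Let $L(x,s)=\ip{s,r(x)}+\theta h(x)$, so that $f(x)=\max_{s\in\cB}L(x,s)$. The dual function is
\[
\Phi(s)=\min_{x\in\Delta_d}L(x,s)=-\frac{\ip{s,b}}m-\theta\log\Big(\one^\top\exp\Big(-\frac{A^\top s}{m\theta}\Big)\Big),
\]
and $f^*=\max_\cB\Phi$. Minimizing the constrained dual objective of \cite{source} over its consensus multiplier gives $-m\Phi(s)$. The minimizer $x(s)\propto\exp(-A^\top s/(m\theta))$ of $L(\cdot,s)$ satisfies
\begin{align}\label{eq:gibbs}
L(x,s)=\Phi(s)+\theta\KL(x\|x(s)).
\end{align}
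The root knows the function $L(\cdot,s)$ as soon as it has $A^\top s$ and $\ip{s,b}$.

\section{Algorithms and Complexities}

\subsection{Level method with published rows}

The method works in phases. A phase receives $\bar s\in\cB$ and a bound $\Gamma$ on the current duality gap. Its parameters are
\begin{gather*}
\ell=\Phi(\bar s)+\frac\Gamma2,\qquad R=\sqrt{\frac\Gamma\theta},\qquad T=\Big\lceil\Big(\frac{576a^2\sigma^2}{\theta\Gamma}\Big)^\gamma\Big\rceil,\\
\delta=\frac RT,\qquad\nu=\sigma\delta,\qquad B=a\nu T^{1/\bar p},\qquad\eta=\frac B{\nu^2T}.
\end{gather*}
The choice of $T$ gives
\begin{align}\label{eq:T}
24a\sigma R/\Gamma\le T^{2-1/\bar p},\qquad\text{that is,}\qquad B/T\le\Gamma/24.
\end{align}
Put $x_0=x(\bar s)$ and $X=\{x\in\Delta_d:L(x,\bar s)\le\ell\}$. Let
\[
\tau_-=\max\{\norm{r(x_0)}_p-a\sigma R,\,0\},\qquad\tau_+=\norm{r(x_0)}_p+a\sigma R.
\]
For a compact convex $Q\subset\R^d\times\R$ with slices $Q_t=\{x:(x,t)\in Q\}$, define
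\[
\rho_Q(x,t)=\Big(\frac2{\pi\delta^2}\Big)^{d/2}\exp\Big(-\frac{2\dist^2(x,Q_t)}{\delta^2}\Big),\qquad V(Q)=\iint\rho_Q\,dx\,dt,
\]
where $\rho_Q(x,t)=0$ if $Q_t$ is empty. The set $I$ below indexes the \emph{published} rows, which are known to the root.

\begin{algorithm}[H]
\caption{One phase}\label{alg:phase}
\begin{algorithmic}[1]
\REQUIRE $Q=X\times[\tau_-,\tau_++\Gamma/4]$, $\ Y=s=0\in\R^{mn}$, $\ \Lambda=B$, $\ I=\emptyset$.
\LOOP
\STATE Let $(z,\tau)$ be the centroid of $\rho_Q$, and let $K=\{x\in\Delta_d:\norm{x-z}_2\le\delta\}$.
\STATE For $j\notin I$ put $\hat s_j(w)=S(Y_j+wr_j(z),\Lambda+w\tau)$. Take the least $w\in(0,1]$ at which $|\hat s_j(w)-s_j|=2\eta\nu$ for some $j\notin I$, or $w=1$ if there is none. Put $\hat s_j=\hat s_j(w)$.
\STATE Put $\cF=\{v:\ c(v)>-\infty,\ v_j=\hat s_j\ \forall j\notin I\}$ and $M(x)=\sup_{v\in\cF}\{L(x,v)+\tau c(v)\}$.
\IF{$\min_KM>\ell$ (\emph{null step})}
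\STATE Choose $v\in\cF$ such that $L(x,v)+\tau c(v)>\ell$ for all $x\in K$.
\STATE $Q\leftarrow Q\cap\{(x,t):L(x,v)+tc(v)\le\ell\}$.
\STATE If $V(Q)<\Gamma/4$, return the dual point of Lemma~\ref{lem:null}.
\ELSE
\STATE Take $x\in K$ with $M(x)\le\ell$ (\emph{serious step}: \emph{full} if $w=1$, \emph{short} otherwise).
\STATE $Y\leftarrow Y+wr(x)$, $\ \Lambda\leftarrow\Lambda+w\tau$, and then $s_j\leftarrow S(Y_j,\Lambda)$ for $j\notin I$.
\STATE $I\leftarrow I\cup\{j:|s_j|\ge\eta\nu\}$.
\STATE If $T$ full steps or $4T$ short steps have been made, or if $|I|\ge22T$, return the $w$-weighted average $\bar x$ of the points $x$ of all serious steps.
\STATE Send the rows of $(A,b)$ just added to $I$ to the root.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The complete method starts from $x=\one/d$, a vector $\bar s$ norming for $r(x)$, and $\Gamma=a^2\sigma^2/\theta$. While $\Gamma>\eps$, it runs a phase, replaces $x$ or $\bar s$ by the returned point, and multiplies $\Gamma$ by $3/4$.

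\begin{theorem}\label{th:upper}
For every $p\in[1,\infty]$ and $\eps>0$, the method returns $x\in\Delta_d$ and $\bar s\in\cB$ with $f(x)-\Phi(\bar s)\le\eps$. It uses
\[
O(1+\kappa^\gamma)\ \text{products per node}\quad\text{and}\quad O\big(D(1+\kappa^\gamma)\big)\ \text{rounds},
\]
where $\kappa,\gamma$ are defined in \eqref{eq:kappa} and the hidden constants are absolute.
\end{theorem}

The proof needs three lemmas. The first one relies on two known facts.

\begin{proposition}\label{prop:known}
(a) \cite{lv} Under a log-concave probability density, every closed half-space containing the centroid has probability at least $1/e$.

(b) \cite{mcmullen,vitale} If $C\subset\R^d$ is nonempty, compact and convex and $g$ is a standard Gaussian vector, then
\[
(2\pi)^{-d/2}\int e^{-\dist^2(x,C)/2}\,dx\le\exp\Big(\mathbb E\max_{x\in C}\ip{g,x}\Big).
\]
\end{proposition}

\begin{lemma}\label{lem:volume}
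(i) If $Q\supseteq\{x\}\times[t,t+\alpha]$, then $V(Q)\ge\alpha$.

(ii) The initial set satisfies $V(Q)\le(2a\sigma R+\Gamma/4)e^{2T}$.

(iii) Let $V(Q)>0$ and let $(z,\tau)$ be the centroid of $\rho_Q$. If a compact convex $Q'\subseteq Q$ misses the disc $\{(x,\tau):\norm{x-z}_2\le\delta\}$, then $V(Q')\le\frac34V(Q)$.
\end{lemma}
\begin{proof}
(i) Whenever $Q_t$ is nonempty, $\rho_Q(\cdot,t)$ dominates a Gaussian probability density.

(ii) By \eqref{eq:gibbs}, $X=\{x\in\Delta_d:\KL(x\|x_0)\le R^2/2\}$. Fenchel's inequality for the entropy gives
\[
R\ip{g,x}\le\KL(x\|x_0)+\log\textstyle\sum_jx_{0,j}e^{Rg_j}.
\]
The last term has expectation at most $R^2/2$ by Jensen's inequality. Hence $\mathbb E\max_X\ip{g,x}\le R$. Proposition~\ref{prop:known}(b) with $C=2X/\delta$ bounds the integral over each slice by $e^{2R/\delta}=e^{2T}$.

(iii) Assume $Q'\neq\emptyset$. Separating $Q'$ from the disc, we find $(u,\beta)\ne0$ with
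\[
\ip{u,y-z}+\beta(t-\tau)<-\delta\norm u_2\qquad\text{for all }(y,t)\in Q'.
\]
Let $H=\{(x,t):\ip{u,x-z}+\beta(t-\tau)\ge0\}$. The function $\dist^2(x,Q_t)=\inf\{\norm{x-y}_2^2:(y,t)\in Q\}$ is jointly convex, so $\rho_Q$ is log-concave. Since $\rho_{Q'}\le\rho_Q$, Proposition~\ref{prop:known}(a) yields $\int_{H^c}\rho_{Q'}\le(1-e^{-1})V(Q)$.

If $u=0$, then $\rho_{Q'}$ vanishes on $H$. Otherwise scale so that $\norm u_2=1$. For $(x,t)\in H$ and $(y,t)\in Q'$ we have $\ip{u,x-y}\ge\delta$, and therefore $\norm{x-\delta u-y}_2^2\le\norm{x-y}_2^2-\delta^2$. Thus $\rho_{Q'}(x,t)\le e^{-2}\rho_{Q'}(x-\delta u,t)$ on $H$. In both cases $\int_H\rho_{Q'}\le e^{-2}V(Q')$, so
\[
V(Q')\le\frac{1-e^{-1}}{1-e^{-2}}\,V(Q)\le\frac34V(Q).\tag*{\qed}
\]
\end{proof}

In particular, the phase is well defined. Each iteration starts with $V(Q)\ge\Gamma/4$, so the centroid exists, and $\tau>0$. Part (iii) with $Q'=Q$ shows that $K\ne\emptyset$. Since $K$ is compact and $L(x,v)+\tau c(v)$ is continuous and convex--concave on $K\times\cF$, Sion's minimax theorem supplies the vector $v$ of a null step. Finally, $\hat s_j(0)=s_j$ for $j\notin I$. By continuity $w$ is well defined and $|\hat s_j-s_j|\le2\eta\nu$.

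\begin{lemma}\label{lem:null}
A phase makes at most $12T$ null steps. If $V(Q)<\Gamma/4$, one can form $s'\in\cB$ with $\Phi(s')\ge\Phi(\bar s)+\Gamma/4$.
\end{lemma}
\begin{proof}
After a null step the new set misses the disc of Lemma~\ref{lem:volume}(iii). By \eqref{eq:T}, the initial value of $V$ is at most $\frac\Gamma4(1+T^2)e^{2T}\le\frac\Gamma4e^{3T}$. So there are at most $1+3T/\log(4/3)\le12T$ null steps.

Let $v^1,\dots,v^J$ be their vectors, let $c_i=c(v^i)$, and put $(v^0,c_0)=(\bar s,0)$. By \eqref{eq:c}, $\norm{v^i}_q+c_i\le1$ for all $i$. Put $\ell'=\ell-\Gamma/4$ and $Z=\Delta_d\times[\tau_-,\tau_+]$. Suppose some $(x,t)\in Z$ satisfies $L(x,v^i)+tc_i\le\ell'$ for all $i$. As $c_i\le1$, the set $Q$ then contains $\{x\}\times[t,t+\Gamma/4]$, contradicting $V(Q)<\Gamma/4$. By the minimax theorem, some convex combination $(\bar v,\bar c)$ of the pairs $(v^i,c_i)$ therefore satisfies
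\[
L(x,\bar v)+t\bar c>\ell'\ \text{ on }Z,\qquad\norm{\bar v}_q+\bar c\le1.
\]

Let $u_0$ be norming for $r(x_0)$ if $\tau_->0$, and let $u_0=0$ otherwise. For $x\in X$, Pinsker's inequality gives $\norm{x-x_0}_2\le R$. Hence $\ip{u_0,r(x)}\ge\tau_-$ and $\norm{r(x)}_p\le\tau_+$ on $X$.

If $\bar c\ge0$, take $\tilde s=\bar v+\bar cu_0$. Then $L(x,\tilde s)\ge L(x,\bar v)+\bar c\tau_-$ on $X$. If $\bar c<0$, take $\tilde s=\bar v/(1-\bar c)$. Then $L(x,\tilde s)=L(x,\bar v)+\bar c\ip{\tilde s,r(x)}\ge L(x,\bar v)+\bar c\tau_+$ on $X$. In both cases $\tilde s\in\cB$ and $L(\cdot,\tilde s)>\ell'$ on $X$.

Outside $X$ we have $L(\cdot,\bar s)>\ell$. A second use of the minimax theorem gives $s'$ on the segment $[\bar s,\tilde s]$ with $\Phi(s')\ge\ell'$. \qed
\end{proof}

We turn to the serious steps. The next lemma shows that a phase cannot publish many rows without finding a good primal point.

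\begin{lemma}\label{lem:serious}
If a phase returns $\bar x$, then $f(\bar x)\le\Phi(\bar s)+3\Gamma/4$.
\end{lemma}
\begin{proof}
Put $\zeta=s/\eta$ and consider the potential
\[
P=\sup_v\{\ip{v,Y-\zeta}+\Lambda c(v)\}+\frac\eta2\norm\zeta_2^2=\frac\Lambda q+\sum_j\varphi_j,
\]
where $\varphi_j=\sup_{v\in\R}\{v(Y_j-\zeta_j)-\Lambda\psi(v)\}+s_j^2/(2\eta)$. Initially $P=B/q\le B$. Null steps and changes of $I$ do not affect $P$.

Consider a serious step, with $I$ taken at its start, and mark the new values by $+$. Let $\xi=r(x)-r(z)$, so that $\norm\xi_2\le\nu$. For $j\in I$ the value $s_j$ is unchanged, and thus
\[
\varphi_j^+\le\varphi_j+w\sup_v\{vr_j(x)-\tau\psi(v)\}.
\]
For $j\notin I$, identity \eqref{eq:tangent} gives $\varphi_j=\omega(Y_j,\Lambda)$ both before and after the step. Using \eqref{eq:smooth}, the definition of $\hat s_j$, and \eqref{eq:strong}, we get
\begin{align*}
\varphi_j^+&\le\omega(Y_j+wr_j(z),\Lambda+w\tau)+w\hat s_j\xi_j+\frac{\eta\xi_j^2}2\\
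&=\hat s_jY_j-\Lambda\psi(\hat s_j)-\frac{\hat s_j^2}{2\eta}+w\big(\hat s_jr_j(x)-\tau\psi(\hat s_j)\big)+\frac{\eta\xi_j^2}2\\
&\le\varphi_j-\frac{(\hat s_j-s_j)^2}{2\eta}+w\big(\hat s_jr_j(x)-\tau\psi(\hat s_j)\big)+\frac{\eta\xi_j^2}2.
\end{align*}
Sum over $j$ and add $w\tau/q$. The terms with the factor $w$ add up to $w(M(x)-\theta h(x))$, so
\[
P^+\le P+w(\ell-\theta h(x))+\frac{\eta\nu^2}2-\sum_{j\notin I}\frac{(\hat s_j-s_j)^2}{2\eta}.
\]
Here $\eta\nu^2=B/T$, and in a short step the last sum is at least $2\eta\nu^2$.

Suppose the phase ends after $n_1\le T$ full and $n_2$ short steps of total weight $\bar w>0$. Then $Y=\bar wr(\bar x)$, and convexity of $h$ gives
\[
P\le B+\bar w(\ell-\theta h(\bar x))+\frac{B(n_1-3n_2)}{2T}.
\]
By \eqref{eq:c}, $P\ge\ip{u,Y-\zeta}+\frac\eta2\norm\zeta_2^2$ for every $u\in\cB$. Writing $E=\norm\zeta_2^2/(\nu^2T)$, we obtain
\begin{align}\label{eq:regret}
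\bar w\,(L(\bar x,u)-\ell)\le B+\ip{u,\zeta}-\frac{BE}2+\frac{B(n_1-3n_2)}{2T}.
\end{align}

A coordinate $s_j$ is updated only while $|s_j|<\eta\nu$, and one update moves it by at most $2\eta\nu+\eta|\xi_j|\le3\eta\nu$. Therefore $\norm\zeta_\infty\le4\nu$, and
\[
\ip{u,\zeta}\le a\norm\zeta_{\bar p}\le a(4\nu)^{1-2/\bar p}\norm\zeta_2^{2/\bar p}=4B\Big(\frac E{16}\Big)^{1/\bar p}\le4B+\frac{BE}4.
\]
Also $|\zeta_j|\ge\nu$ for $j\in I$, so $E\ge|I|/T$. Maximizing \eqref{eq:regret} over $u\in\cB$ yields
\[
\bar w\,(f(\bar x)-\ell)\le B\Big(\frac{11}2-\frac{|I|}{4T}-\frac{3n_2}{2T}\Big).
\]
If $|I|\ge22T$ or $n_2=4T$, then $f(\bar x)\le\ell$. Otherwise $n_1=T$, so $\bar w\ge T$ and $f(\bar x)\le\ell+6B/T\le\ell+\Gamma/4$ by \eqref{eq:T}. \qed
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:upper}}
\begin{proof}
For the initial pair $(x,\bar s)$ and any $y\in\Delta_d$, Pinsker's inequality gives
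\[
L(y,\bar s)-f(x)\ge-a\sigma\norm{y-x}_2+\frac\theta2\norm{y-x}_2^2\ge-\frac{a^2\sigma^2}{2\theta}.
\]
So $f(x)-\Phi(\bar s)\le\Gamma$ holds at the start. Lemmas~\ref{lem:null} and~\ref{lem:serious} show that every phase preserves this inequality.

We now count the cost. The initial $\bar s$, and the data $X,\tau_\pm,L(\cdot,u_0)$ of each phase, take $O(1)$ products per node and $O(1)$ passes. A phase has at most $17T$ iterations. In each of them the root broadcasts $(z,\tau)$. Every node finds the step $w$ for its own rows, and the minimum is collected and broadcast. The root then collects $A^\top\hat s$, $\ip{\hat s,b}$ and $\sum_j\psi(\hat s_j)$, with $\hat s$ extended by zero on $I$. Together with the published rows, these determine $L(\cdot,v)$ and $c(v)$ for all $v\in\cF$. A serious step also broadcasts $x$ and collects $|I|$. Thus an iteration takes at most three products per node and $O(1)$ passes.

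Fewer than $22T$ rows are sent, each for one product and one pass. The point $s'$ is a linear combination of $\bar s,u_0,v^1,\dots,v^J$, and the root can compute the coefficients. Each node has kept its blocks of the vectors $\hat s$. It is therefore enough to broadcast the coefficients and the combined contribution of the published coordinates, which is $O(T)$ numbers.

A phase thus costs $O(T)$ products per node and $O(DT)$ rounds. Phase $k=0,1,\dots$ is run only if $(4/3)^k<\kappa$, and it has $T=\lceil(576(4/3)^k)^\gamma\rceil$. Since $\gamma\ge1/4$, these values sum to $O(\kappa^\gamma)$. \qed
\end{proof}

For $p=1$ and $\sigma=\sigma_{\max}(\mathcal A)/\sqrt m$, the round bound of the block-coordinate method in \cite{source} is at least $m^{1/4}\chi\kappa^{1/2}$. Theorem~\ref{th:upper} gives $O(\sqrt\chi\,\kappa^{1/3}\log m)$ when $\kappa\ge1$.

Bound \eqref{eq:old} is derived from an estimate $R_s$ of the norm of a dual solution, and for the same $\sigma$ it is at least $\sigma R_s/\sqrt{\theta\eps}$. Given any valid estimate of this kind, our method raises that quantity to the power $2/3$.

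\begin{corollary}
Suppose $R_s>0$ is known and some maximizer $s^*$ of $\Phi$ on $\cB$ has $\norm{s^*}_2\le R_s$. Then a point $\bar s\in\cB$ with $\Phi(\bar s)\ge f^*-\eps$ can be found with $O\big((\sigma^2R_s^2/(\theta\eps))^{1/3}+\log^2(2+\kappa)\big)$ passes and products per node.
\end{corollary}
\begin{proof}
Run the phases with $T=\lceil(576\sigma^2R_s^2/(\theta\Gamma))^{1/3}\rceil$ and $B=R_s\nu\sqrt T$. Again $B/T\le\Gamma/24$. Use \eqref{eq:regret} only for $u=s^*$, where $\ip{s^*,\zeta}\le B\sqrt E\le4B+BE/4$. A phase that returns $\bar x$ then shows $f^*\le L(\bar x,s^*)\le\ell+\Gamma/4$. Hence $f^*-\Phi(\bar s)\le\Gamma$ is preserved. By Lemma~\ref{lem:volume}, a phase has $O(T+\log(2+\kappa))$ null steps. There are $O(\log(2+\kappa))$ phases, and summing over them proves the claim. \qed
\end{proof}

\subsection{Lower bound}

We now allow unlimited communication and computation, and require only that $A$ be accessed through products. The hard instance encodes the determinant of a random orthogonal matrix in the optimal value. This device was used for quantum lower bounds in \cite{augustino}; see also \cite{childs}.

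\begin{theorem}\label{th:lower}
There is an absolute constant $c_*>0$ with the following property. Let $0<\eps\le\theta$ and $\kappa_1=n^{2/p-2/\bar p}\sigma^2/(\theta\eps)$. Let $k\ge4$ be even, $k\le\min\{n/2,\,c_*\kappa_1^\gamma\}$, and $d=2k$. Suppose that on every instance with $\sigma_{\max}(A)/m\le\sigma$, a randomized method returns with probability at least $2/3$ either $x\in\Delta_d$ with $f(x)\le f^*+\eps$ or $s\in\cB$ with $\Phi(s)\ge f^*-\eps$. Then in the worst case node $1$ makes at least $k-1$ products.
\end{theorem}

Note that $\kappa_1=\kappa$ for $p\ge2$, and $\kappa_1\ge\kappa/m$ for $p<2$. The restriction $k=O(n)$ is unavoidable, since $n$ products reveal $A_i$. We first prove a two-sided form of the hidden Haar theorem of \cite{dem}.

\begin{lemma}\label{lem:haar}
Let $U$ be a Haar-distributed orthogonal $k\times k$ matrix. The transcript of at most $k-1$ adaptive products with $U$ or $U^\top$ is independent of $\det U$.
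\end{lemma}
\begin{proof}
Fix the random seed of the method. Each product reveals a pair $(y,Uy)$. Let $F$ be the span of the vectors $y$ revealed so far. We claim that, given the transcript, $U$ restricted to $F^\perp$ is a uniformly distributed isometry onto $(UF)^\perp$. This holds at the start. Given the past, the next query is a fixed vector. Only its component in $F^\perp$ matters, or in $(UF)^\perp$ for a product with $U^\top$. A uniform isometry, conditioned on the image or preimage of a fixed vector, is uniform between the orthogonal complements. The claim follows by induction.

At the end $F^\perp\ne\{0\}$. Composing $U$ with the reflection along a vector of $F^\perp$ preserves its conditional law and changes the sign of its determinant. \qed
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:lower}}
\begin{proof}
Put $n_0=n$ if $p<2$, and $n_0=2k$ otherwise. Kashin's theorem \cite{kashin} states that for $n_0\ge2k$ there is $C\in\R^{n_0\times k}$ with orthonormal columns and $\norm{Cy}_1\ge c_K\sqrt{n_0}\norm y_2$ for all $y$, where $c_K>0$ is absolute. By H\"older's inequality, $\norm{Cy}_p\ge\mu\norm y_2$ with $\mu=c_Kn_0^{1/p-1/2}$.

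Let $U$ be Haar distributed, let $e_1$ be the first coordinate vector, and write $x=(x',x'')\in\R^k\times\R^k$. Define the instance by
\[
r(x)=\frac\sigma3\,C\big((\mathrm{Id}-U)(x'-x'')-\beta e_1\big),\qquad\beta=\frac1k\sqrt{\frac\eps{50\theta}}.
\]
These rows are placed at node $1$, and all other rows are zero. Then $\sigma_{\max}(A)/m\le2\sqrt2\,\sigma/3\le\sigma$. A product at node $1$ is simulated by one product with $U$ or $U^\top$.

Let $U'=U$ if $\det U=-1$, and $U'=(\mathrm{Id}-2e_1e_1^\top)U$ otherwise. Then $U'$ is uniform among orthogonal matrices of determinant $-1$. Since $k$ is even, $U'$ has eigenvalue $1$. Choose a unit vector $v$ uniformly in that eigenspace. By invariance under conjugation, $v$ is uniform on the sphere. The density of $v_1$ is at most $\sqrt{k/(2\pi)}$, so $|v_1|\ge1/(10\sqrt k)$ with probability at least $0.9$. We estimate $f^*$ on this event.

Let $\det U=1$. Then $(\mathrm{Id}-U)v=2v_1e_1$, so $y=\beta v/(2v_1)$ solves $(\mathrm{Id}-U)y=\beta e_1$. We have $\norm y_2\le5\beta\sqrt k$ and $\norm y_1\le5\beta k\le1$. With $y_\pm$ the positive and negative parts of $y$, the point $x=(y_+,y_-)+(1-\norm y_1)\one/d$ lies in $\Delta_d$ and has $r(x)=0$. Moreover,
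\[
h(x)+\log d=\KL(x\|\one/d)\le d\norm{x-\one/d}_2^2\le d\norm y_2^2\le50k^2\beta^2=\eps/\theta.
\]
Hence $f^*\le-\theta\log d+\eps$.

Let $\det U=-1$. Then $v^\top(\mathrm{Id}-U)=0$, so for every $x$
\[
\norm{r(x)}_p\ge\frac{\sigma\mu\beta|v_1|}3\ge\frac\eps{30\sqrt{50}}\Big(\frac{\sigma^2\mu^2}{\theta\eps k^3}\Big)^{1/2}\ge\frac{c_K\,\eps}{300}\Big(\frac{\kappa_1}{k^{1/\gamma}}\Big)^{1/2}\ge4\eps,
\]
provided $c_*$ is small enough. Hence $f^*\ge-\theta\log d+4\eps$.

Suppose node $1$ never makes more than $k-2$ products. One more product evaluates $f$ or $\Phi$ at the output. Comparing this value with $-\theta\log d+2\eps$ identifies $\det U$ with probability at least $0.9\cdot\frac23>\frac12$. This contradicts Lemma~\ref{lem:haar}. \qed
\end{proof}

\begin{remark}
For $p=\infty$ and $\theta=\eps$, the same proof separates $\min_x\norm{r(x)}_\infty=0$ from $\min_x\norm{r(x)}_\infty\ge4\eps$. So randomized methods need $\Omega(\sqrt{\sigma/\eps})$ products for bilinear games between a simplex and an $\ell_1$-ball. The exponent two for monotone operators in \cite{loginov} is thus also optimal with randomization, which was left open there.
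\end{remark}

\section{Conclusion}

The rate $\eps^{-1/2}$ for decentralized entropy-regularized regression can be improved for every $p$. The optimal exponent for matrix--vector products is $1/3$ when $p\le2$ and decreases to $1/4$ as $p\to\infty$. It is attained with messages of size $O(d)$, together with a duality gap certificate. Our lower bound concerns products only. The optimal number of rounds remains open, as do the exact dependence on $m$ for $p<2$ and the existence of a method with the same rates and cheap steps at the root.

\begin{thebibliography}{99}
\bibitem{augustino} B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.
\bibitem{source} S. Chezhegov, A. Rogozin, A. Gasnikov. On decentralized nonsmooth optimization. arXiv:2303.08045, 2023.
\bibitem{childs} A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.
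\bibitem{dem} M. Derezi\'nski, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{gollapudi} S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819, 2021.
\bibitem{kos} I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
\bibitem{kashin} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41, 1977.
\bibitem{lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. 149, 2015.
\bibitem{llz} G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program. 180, 2020.
\bibitem{loginov} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
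\bibitem{lv} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30, 2007.
\bibitem{nondual} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
\bibitem{mcmullen} P. McMullen. Inequalities between intrinsic volumes. Monatsh. Math. 111, 1991.
\bibitem{cross} E. Obzherin, I. Khomchenko, N. Shelegeda, N. T. Nguyen, D. Yarmoshik, A. Rogozin, A. Gasnikov. Decentralized optimization with cross-coupled mixed affine constraints. arXiv:2609.33021, 2026.
\bibitem{ouyang} Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. Preprint, 2026.
\bibitem{rs} A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
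\bibitem{vitale} R. A. Vitale. The Wills functional and Gaussian processes. Ann. Probab. 24, 1996.
\bibitem{wufang} W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
\bibitem{mixed} D. Yarmoshik, N. T. Nguyen, A. Rogozin, A. Gasnikov. Decentralized optimization with mixed affine constraints. arXiv:2602.04479, 2026.
\end{thebibliography}

\end{document}
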